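# The Worst-Case Error of Maximum-Likelihood and Optimal Decoding over Two Deletion Channels with Small Deletion Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $q$-ary word of length $n$ is sent over two independent deletion channels with deletion probability $p$, and a decoder is charged its expected normalized Levenshtein error. Sabary, Yaakobi, and Yucovich estimated that, on average over the word, the error of the maximum-likelihood (ML) decoder has order $p^2$. We determine how much of this guarantee can hold for every word, when $p\to0$ and $np\to\infty$. First, the ML decoder has error at least $(2-o(1))p$ on the word $0101\cdots$, whether or not its output is required to have length $n$. This is twice the error of returning one channel output unchanged. Then, we prove that the smallest worst-case error of a possibly randomized decoder is $(\kappa_2+o(1))p$, where $\kappa_2=0.45435\ldots$ is given explicitly by Bessel functions. For every fixed number $t\ge2$ of channels, the optimal constant is identified with the value of a Poisson estimation problem and is approached in polynomial time.

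## I. Introduction

In DNA storage, each stored strand is read several times and each read has its own errors. A basic model for this is the *trace reconstruction problem* [4], in which a word passes through several independent deletion channels. When the number of channels is fixed and the word is long, exact recovery is impossible without coding. A decoder is then judged by the Levenshtein distance between its output and the transmitted word.

Sabary, Yaakobi, and Yucovich [1] studied the ML decoder for two channels. They traced its errors to runs and alternating sequences, and estimated its normalized error as $\frac{3q-1}{q-1}p^2$. A single channel output has error $p$, so the second channel brings a large gain. However, this estimate is an average over all words, and uncoded data need not look random. Our goal is to find how far the result can be strengthened toward a guarantee for each word.

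The answer is summarized below. It holds for every fixed $q\ge2$ as $p\to0$ and $np\to\infty$, with no other relation between $n$ and $p$.

| Decoder for two channels | Worst-case normalized error |
|---|---|
| ML among words of length $n$ | $(2-o(1))p$ |
| ML among words of all lengths | at least $(2-o(1))p$ |
| Return the first channel output | $p$ |
| Best possible (randomization allowed) | $(0.45435\ldots+o(1))p$ |

The first row is as bad as it could be, since any decoder that returns a length-$n$ supersequence of a channel output has error at most $2p$. By contrast, ML decoding is nearly optimal in the number of channels needed for exact worst-case reconstruction [9].

The two error patterns of [1] play different roles in the worst case. Alternating sequences defeat the ML decoder, but another decoder repairs almost all deletions in them. Runs defeat every decoder, and for two channels the hardest runs have length about $0.904/p$. In all of our bounds the main difficulty is that a worst-case word may be nearly periodic, so the channel outputs can have many plausible alignments.

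Section II fixes the notation and reviews related work. Section III analyzes the ML decoder. Section IV proves the lower bound for arbitrary decoders, and Section V gives a matching decoder, both for any fixed number of channels. Section VI evaluates the constant for two channels, and Section VII lists open problems.

## II. Definitions and Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$ and $[n]=\{1,\dots,n\}$. The Levenshtein distance $d_L$ counts insertions and deletions. The word $w\setminus i$ is $w$ without its $i$-th symbol. A *run* is a maximal constant substring. A *matching* between two lists is a set of index pairs that increases strictly in both coordinates.

A word $x\in\Sigma_q^n$ is sent over $t$ channels, each deleting every symbol independently with probability $p$. The outputs are $y_1,\dots,y_t$, and $d_i=n-|y_i|$. A decoder $\mathcal D$ knows $n$ and $p$, may be randomized, and may output a word of any length. Its errors are
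$$\mathsf{P_{err}}(x,\mathcal D)=\frac1n\,\mathbb E\,d_L\big(x,\mathcal D(y_1,\dots,y_t)\big),\qquad \mathsf{P_{max}}(\mathcal D)=\max_{x\in\Sigma_q^n}\mathsf{P_{err}}(x,\mathcal D).$$

Throughout, $q,t\ge2$ are fixed, $N=np$, and **all limits are taken as $p\to0$ and $N\to\infty$, uniformly in $x$**. We write "whp" for "with probability $1-o(1)$". For example, $d_i=N+o(N)$ whp.

An *embedding* of $y$ in $w$ is an increasing map $\varphi$ with $w_{\varphi(s)}=y_s$ for all $s$, and $\mathsf{Emb}(w;y)$ is the number of embeddings. The probability of receiving $y$ from $w$ is $p^{|w|-|y|}(1-p)^{|y|}\mathsf{Emb}(w;y)$. For two channels, the likelihood of $w$ is therefore proportional to
$$\mathsf L(w)=p^{2(|w|-n)}\,\mathsf{Emb}(w;y_1)\,\mathsf{Emb}(w;y_2).$$
The decoder $\mathcal D_{\mathsf{ML}}^{n}$ maximizes $\mathsf L$ over $\Sigma_q^n$, and $\mathcal D_{\mathsf{ML}}^{\rm all}$ maximizes it over all words. Ties are broken arbitrarily. These are the decoders of [1, Claims 3 and 4].

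A *double* of $w$ is an index $z$ with $w_z=w_{z+1}$. The number of doubles is denoted by $k(w)$.

**Claim 1.** *For all words $v,w$, we have $d_L(v,w)\ge|k(v)-k(w)|$.*

*Proof.* Inserting $\beta$ between $\alpha$ and $\gamma$ changes $k$ by $\mathbf 1_{\alpha=\beta}+\mathbf 1_{\beta=\gamma}-\mathbf 1_{\alpha=\gamma}\in\{-1,0,1\}$. An insertion at an end changes it by $0$ or $1$. ∎

Next we define the optimal constant. Let $\xi_1,\dots,\xi_t$ be independent Poisson variables of mean $\mu$, and let $\Delta=(\xi_2-\xi_1,\dots,\xi_t-\xi_1)$. The $\xi_i$ model the numbers of deletions in a run of unknown length, whose differences can be observed. Let $g_\mu(\Delta)$ be the smallest conditional median of $\xi_1$ given $\Delta$, and set
$$R_t(\mu)=\mathbb E|\xi_1-g_\mu(\Delta)|=\min_g\mathbb E|\xi_1-g(\Delta)|,\qquad \kappa_t=\sup_{\mu>0}\frac{R_t(\mu)}{\mu}.$$
This is Pitman's location estimator for absolute loss [15]. Taking $g=0$ shows that $\kappa_t\le1$.

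**Claim 2.** *If $\mu^t\le(1+\|\Delta\|_\infty)/4$, then $g_\mu(\Delta)=\max\{0,-\min_i\Delta_i\}$. In particular, $g_\mu$ is the same function for all $\mu\le1/2$.*

*Proof.* Given $\Delta$, we have $\xi=\xi^\circ+(j,\dots,j)$, where $j\ge0$ and $\xi^\circ$ has minimum entry $0$. The conditional probability of $j$, divided by that of $0$, is
$$\mu^{tj}\prod_i\frac{\xi_i^\circ!}{(\xi_i^\circ+j)!}\le\left(\frac{\mu^t}{1+\|\Delta\|_\infty}\right)^j\le4^{-j}.$$
Hence $j=0$ has conditional probability greater than $1/2$. ∎

We use three standard facts; see [17] for the first two. Suppose that a function of $m$ independent variables changes by at most $c$ when one variable is changed.

- It deviates from its mean by more than $\lambda$ with probability at most $2\exp(-2\lambda^2/(mc^2))$ (McDiarmid).
- If the variables are Bernoulli$(p)$, its variance is at most $c^2mp$ (Efron–Stein).

The third fact is that $\mathrm{Bin}(r,p)$ and $\mathrm{Poisson}(\mu)$ have total variation distance at most $rp^2+|rp-\mu|$.

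The closest earlier work is [1] and its extension [2], which concern the average error. Likelihood-based algorithms for a fixed number of channels appear in [3], and information rates for small $p$ in [12]. Approximate reconstruction of a random word was studied by Chase and Peres [8] and by Chen et al. [6]. The latter obtained error $(pt)^{\Theta(t)}$ for $t$ up to order $1/p$, and raised the worst-case question.

For non-random words, Davies et al. [5] gave algorithms under run-length or density assumptions, together with general lower bounds. Chen et al. [7] treated arbitrary words and a single channel. Recent work on exact worst-case reconstruction gives quasipolynomial upper bounds [10] and superpolynomial lower bounds [11] on the number of channels. As far as we know, the leading constant of the worst-case error has not been determined for any $t\ge2$, either for the ML decoder or for the best decoder.

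## III. The ML Decoder for Two Deletion Channels

In this section $t=2$ and the transmitted word is $a=0101\cdots\in\Sigma_q^n$. We prove in Theorem 6 that both ML decoders have error at least $(2-o(1))p$ on it.

For example, let $a=0101010$, $y_1=001010$, and $y_2=010100$. Then $\mathsf L(a)=1$, while $\mathsf L(0010100)=4$. The likelihood thus favors keeping the doubles of both outputs. We show that this persists for words of any length.

Put $\Lambda=\lceil p^{-3/4}\rceil$ and $h=Np^{1/5}$. A deletion is *isolated* if it is not at position $1$ or $n$, and its channel has no other deletion within distance $\Lambda$. The expected number of non-isolated deletions is $O(Np^{1/4})$, so whp each channel has at most $h$ of them. An isolated deletion leaves a double in $y_i$, which we also call isolated. Every other double of $y_i$ is at distance at least $\Lambda$ from it.

**Lemma 3.** *Whp, some $w^*\in\Sigma_q^n$ satisfies $\log_2\mathsf L(w^*)\ge2N-o(N)$.*

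*Proof.* Choose the same number $u=N-o(N)$ of isolated deletions in each channel. Let $y_i'$ be $a$ with only the chosen deletions of channel $i$. Both $y_1'$ and $y_2'$ begin with $0$ and have $n-2u$ runs, of which $u$ have length two and the rest have length one. Denote their run lengths by $r_{1j}$ and $r_{2j}$.

Let $w^*$ be the binary word that begins with $0$ and has run lengths $r_{1j}+r_{2j}-1$. Its length is $2(n-u)-(n-2u)=n$.

The word $y_i$ arises from $y_i'$ by $d_i-u$ further deletions. Embed what remains of the $j$-th run of $y_i'$ in the $j$-th run of $w^*$. There are at least two ways to do so whenever this run is untouched and $r_{3-i,j}=2$. Hence $\mathsf{Emb}(w^*;y_i)\ge2^{u-(d_i-u)}=2^{N-o(N)}$. ∎

To bound the likelihood of other words, consider embeddings $\varphi_1,\varphi_2$ of $y_1,y_2$ in a word $w$, and let $\nu=|w|-n$. A *skip* is a pair $(i,z)$ such that $\varphi_i$ does not use position $z$. There are $d_1+d_2+2\nu$ skips.

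The *pointer* $\pi_i(z)$ is one plus the number of positions before $z$ used by $\varphi_i$. It is the index of the next symbol of $y_i$ to be embedded. An isolated double $s$ of $y_i$ is *crowded* if the other output $y_j$, $j=3-i$, has a double within distance one of $\pi_j(\varphi_i(s))$.

**Lemma 4.** *Whp, for every $w$ with $\nu\le Np^{-1/2}$ and every pair of embeddings, each $y_i$ has at most $2h$ crowded doubles.*

*Proof.* Put $\Omega=3Np^{-1/2}$ and $\ell=\lceil h\rceil$. Whp, all such pairs of embeddings have at most $\Omega$ skips.

A *chain* consists of doubles $s_1<\dots<s_\ell$ of $y_i$ and $s_1'<\dots<s_\ell'$ of $y_j$ such that the offsets $\theta_l=s_l-s_l'$, with $\theta_0=0$, satisfy $\sum_l|\theta_l-\theta_{l-1}|\le2\Omega$.

Regard $y_i$ as a prefix of the output for an infinite alternating word. Two consecutive survivors are equal exactly when an odd number of symbols is deleted between them. Thus the indices of the infinite output are doubles independently, with probability $p/(1+p)$. The expected number of chains is at most
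$$\binom n\ell2^\ell\binom{\lfloor2\Omega\rfloor+\ell}{\ell}p^{2\ell}\le\left(\frac{O(n\Omega p^2)}{\ell^2}\right)^\ell\le\big(O(p^{1/10})\big)^\ell=o(1).$$
So whp there is no chain.

Suppose that $y_i$ has more than $2h$ crowded doubles, and list them in order. Between the images of consecutive ones, $\pi_i$ advances by at least $\Lambda$. Discard a double if $\pi_j$ has advanced by at most two since its predecessor in the list. Each discarded double accounts for at least $\Lambda-2$ skips, so at most $\Omega/(\Lambda-2)\le h$ are discarded.

Take $\ell$ of the remaining doubles, together with the doubles of $y_j$ that make them crowded. The latter increase strictly. The total variation of $\pi_i-\pi_j$ is at most the number of skips, so the offsets have total variation at most $\Omega+2\ell\le2\Omega$. This is a chain, a contradiction. ∎

The next lemma shows that each double of $w$ is worth essentially a factor of two in the joint likelihood, and that nothing else contributes significantly.

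**Lemma 5.** *Whp, every word $w$ with $\mathsf L(w)\ge1$ satisfies*
$$\log_2\mathsf L(w)\le(1+6p)\,k(w)+o(N),$$
*where the last term does not depend on $w$.*

*Proof.* If $\nu>Np^{-1/2}$, then $d_i\le2N\le\nu/2$, and
$$p^\nu\mathsf{Emb}(w;y_i)\le p^\nu\binom{n+\nu}{d_i+\nu}\le p^\nu(4p^{-1/2})^{3\nu/2}<1.$$
Hence $\nu\le Np^{-1/2}$, and Lemma 4 applies.

Fix a pair of embeddings. Call a skip $(i,z)$ *voluntary* if $w_z$ equals the next symbol of $y_i$ to be embedded, and *forced* otherwise. The voluntary skips determine the embeddings.

For each isolated, uncrowded double $s$ of $y_i$, put $z=\varphi_i(s)$ and $j=3-i$, and mark one skip as follows.

- **(a)** If $w_z\ne w_{z+1}$, mark $(i,z+1)$. This is a forced skip, since $y_i$ needs a second copy of $w_z$.
- **(b)** If $w_z=w_{z+1}$ and $\varphi_j$ uses $z$, mark $(j,z+1)$. This is a forced skip, since $\pi_j(z)$ is not a double of $y_j$.
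- **(c)** If $w_z=w_{z+1}$ and $\varphi_j$ does not use $z$, mark $(j,z)$.

The positions $z$ of two such doubles differ by at least two. For the same output this follows from isolation, and for different outputs it holds because neither double is crowded. The marks are therefore distinct. There are at least $d_1+d_2-6h$ of them, so at most $2\nu+6h$ skips are unmarked.

An unmarked voluntary skip $(i,z)$ has *type I* if $z$ or $z+1$ is a double of $w$, and *type II* otherwise. For type II, the symbol $w_{z+1}$ exists and differs from the needed symbol $w_z$, so $(i,z+1)$ is a forced skip. This skip is also unmarked. Indeed, marks (a) and (b) follow a position used by the same embedding, and mark (c) lies at a double of $w$. Consequently, the numbers $A,B$ of skips of the two types satisfy
$$A+2B\le2\nu+6h.$$

A marked voluntary skip $(j,z)$ must come from (c). Then $z$ is a double of $w$, and $j$ is the only channel whose pointer at $z$ is not a double of its output. So a left-to-right scan recovers both embeddings from the skips of types I and II and *one* bit per double of $w$, which says whether a marked voluntary skip occurs there. With $k=k(w)$, this gives
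$$\mathsf{Emb}(w;y_1)\mathsf{Emb}(w;y_2)\le2^k\sum_{A+2B\le2\nu+6h}\binom{4k}{A}\binom{2|w|}{B}\le2^kp^{-2\nu-6h}(1+p)^{4k}(1+p^2)^{2|w|}.$$
Multiply by $p^{2\nu}$. The lemma follows since $h\log(1/p)=o(N)$ and $|w|p^2\le2Np$. ∎

**Theorem 6.** *For two deletion channels, as $p\to0$ and $np\to\infty$, both ML decoders satisfy $\mathsf{P_{err}}(a,\mathcal D)\ge(2-o(1))p$. Moreover,*
$$\mathsf{P_{max}}(\mathcal D_{\mathsf{ML}}^n)=(2-o(1))p.$$

*Proof.* The word $w^*$ of Lemma 3 is available to both decoders. By Lemma 5, their outputs whp have at least $2N-o(N)$ doubles. Since $k(a)=0$, Claim 1 gives the lower bound.

For any transmitted $x$, the output of $\mathcal D_{\mathsf{ML}}^n$ is a length-$n$ supersequence of $y_1$. Its distance from $x$ is thus at most $2d_1$, which has mean $2N$. ∎

## IV. A Lower Bound for All Decoders

We now allow any fixed $t\ge2$. Runs of uncertain length are a familiar source of lower bounds [4]–[6]. To obtain the exact constant, we have to pass from run lengths to Levenshtein distance without losing a constant factor.

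Fix $\mu>0$ and a positive integer $H$. Put
$$r_0=\lceil\mu/p\rceil,\qquad G=\lceil p^{-1/4}\rceil,\qquad m=\left\lfloor\frac n{r_0+G^2+H}\right\rfloor=(1+o(1))\frac N\mu.$$
Given $s\in[G]^m$ and $u\in[H]^m$, let $x(u)$ be the binary word that begins with $0$ and has run lengths $r_j=r_0+Gs_j+u_j$. Its length is at most $n$. The vector $s$ serves to keep runs aligned, an idea taken from the self-matching strings of Haeupler and Shahrasbi [14].

**Lemma 7.** *There is a choice of $s$ for which, uniformly over $u,u'\in[H]^m$,*
$$d_L(x(u),x(u'))\ge\|u-u'\|_1-o(m).$$

*Proof.* There are at most $4^m$ matchings of $[m]$ with itself. If a matching has $c$ pairs $(j,j')$, all with $j\ne j'$, then by monotonicity they form a forest on $[m]$. For a uniformly random $s$, all these pairs satisfy $s_j=s_{j'}$ with probability $G^{-c}$. Hence we can choose $s$ so that every matching has at most $2m/\log_2G=o(m)$ pairs with $j\ne j'$ and $s_j=s_{j'}$.

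Take an optimal alignment of $x(u)$ and $x(u')$. It leaves $d\le mH$ symbols unmatched, where $d$ is their distance. Join a run of one word to a run of the other if they contain symbols matched to each other. At most $d/r_0$ runs have degree zero.

Between two consecutive neighbors of a run lies a run of the opposite symbol, which must have degree zero. The runs found in this way are distinct, so $\sum(\deg-1)_+\le d/r_0$. Thus at most $2d/r_0$ edges have an endpoint of degree two or more. At least $m-3d/r_0=m-o(m)$ edges therefore have both endpoints of degree one.

These edges form a matching, and each edge $(j,j')$ accounts for at least $|r_j-r'_{j'}|$ unmatched symbols. At most $mH/(G-H)=o(m)$ of them have $s_j\ne s_{j'}$. By the choice of $s$, all but $o(m)$ of the others have $j=j'$, and such an edge accounts for $|u_j-u_j'|$ symbols. The missing indices contribute $o(m)$ to $\|u-u'\|_1$. ∎

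Let $u$ be uniform on $[H]^m$. Let $Z$ record how many symbols of each run survive in each channel. Then $Z$ determines the channel outputs for $x(u)$, and the $u_j$ are independent given $Z$. Put
$$\beta_j=\min_c\mathbb E\big[\,|u_j-c|\;\big|\;Z\big].$$
The next lemma is the classical flat-prior argument for location problems [16].

**Lemma 8.** *For every $\varepsilon>0$ and all sufficiently large fixed $H$, we have $\mathbb E\beta_j\ge R_t(\mu)-\varepsilon-o(1)$, uniformly in $j$.*

*Proof.* Let $d_{ij}$ be the number of deletions of channel $i$ in run $j$. Observing this run amounts to observing $v=u_j-d_{1j}$ and the differences $d_{ij}-d_{1j}$.

Fix $K<H$. In the sum defining $\mathbb E\beta_j$, keep only the terms with $v\in[H-K]$ and $d_{1j}\le K$. Every such pair corresponds to a value $u_j=v+d_{1j}$ of prior probability $1/H$. Since $pr_j\to\mu$ uniformly, Poisson approximation gives
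$$\mathbb E\beta_j\ge\left(1-\frac KH\right)\min_g\mathbb E\big[|\xi_1-g(\Delta)|\,\mathbf 1_{\xi_1\le K}\big]-o(1).$$
A minimizing $g$ takes values in $[0,K]$, so the minimum is at least $R_t(\mu)-\mathbb E[\xi_1\mathbf 1_{\xi_1>K}]$. Choose $K$ large, and then $H$ large. ∎

**Theorem 9.** *For $t$ deletion channels, as $p\to0$ and $np\to\infty$, every decoder satisfies $\mathsf{P_{max}}(\mathcal D)\ge(\kappa_t-o(1))p$.*

*Proof.* Condition on $Z$, and let $F_j^{-1}$ be the quantile function of $u_j$. Couple two copies of $u$ by
$$u_j=F_j^{-1}(\omega_j),\qquad u_j'=F_j^{-1}(1-\omega_j),$$
with independent uniform $\omega_j\in(0,1)$. The median lies between $u_j$ and $u_j'$, so $\mathbb E[|u_j-u_j'|\mid Z]=2\beta_j$. Appending a common suffix does not change $d_L$. Hence, for any fixed words $v,w$, the triangle inequality and Lemma 7 give
$$\mathbb E\big[d_L(x(u)v,w)\mid Z\big]\ge\tfrac12\,\mathbb E\big[d_L(x(u),x(u'))\mid Z\big]\ge\sum_j\beta_j-o(m).\tag{1}$$

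We transmit $x(u)$ padded with zeros to length $n$. The pad depends on $u$, but it has at most $mH$ possible values. For each possible pad $v$, generate channel outputs for $v$ with fresh randomness, append them to the outputs for $x(u)$, and run $\mathcal D$. Call the result $w_v$. For the true pad, $(x(u)v,w_v)$ has the joint law of the transmitted and decoded words.

Condition on $Z$ and on all the auxiliary randomness. Every $w_v$ is now fixed, and $u$ has the same product law as it has given $Z$. Changing one $u_j$ changes $d_L(x(u)v,w_v)$ by at most $H$. By (1) and McDiarmid's inequality with $\lambda=m^{2/3}$,
$$d_L(x(u)v,w_v)\ge\sum_j\beta_j-o(m)$$
holds for all pads at once, except with probability $2mH\exp(-2m^{1/3}/H^2)=o(1)$.

Since $\sum_j\beta_j\le mH$, Lemma 8 shows that the expected distance is at least $(R_t(\mu)-\varepsilon-o(1))N/\mu$. This holds for all $\mu,\varepsilon>0$. ∎

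## V. A Decoder That Attains the Lower Bound

The decoder inserts symbols into $y_1$ in two separate steps, one for short runs and one for long runs. Neither step needs to find the true alignment. We show that any alignment that scores as well as the true one is good enough.

Fix an integer $M\ge1$ and numbers $\delta,\eta\in(0,1/4]$. Put
$$b=\lceil\delta/p\rceil,\qquad T_0=\lceil\eta/p\rceil,\qquad K=3M^2.$$
The decoder draws $T$ uniformly from $\{T_0+1,\dots,2T_0\}$, and uses no other randomness. A run is *short* if its length is at most $T$, and *long* otherwise. A deletion is short if it lies in a short run of $x$.

### A. Short runs

Here $T$ is fixed, and the constants in $O(\cdot)$ are absolute. Let $\mathsf S(w)$ be obtained from $w$ by keeping only the first $T$ symbols of each run. A double is *lone* if its word has no other double within distance $T$.

Define a symmetric cost as follows. Let $c(P,Q)=0$ if $P=Q$. Let $c(P,Q)=1$ if the shorter word arises from the longer by deleting one symbol that is not one of the two symbols of a lone double. Otherwise, let $c(P,Q)=3$. The exception for lone doubles prevents the mistake made by the ML decoder.

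**Step 1.** Split $y_1$ into blocks $A_1,\dots,A_m$ of length $b$, the last possibly shorter. Among the splittings of $y_2$ into possibly empty blocks $B_1,\dots,B_m$ with $\sum_j\big||A_j|-|B_j|\big|\le3N$, choose one that minimizes
$$\sum_jc(\mathsf S(A_j),\mathsf S(B_j)).$$
If there is none, do nothing. Whenever the $j$-th cost is $1$ and $\mathsf S(A_j)=\mathsf S(B_j)\setminus i$, take the least such $i$. Insert the missing symbol into $A_j$, just before the symbol that became the $i$-th symbol of $\mathsf S(A_j)$, or at the end if there is no such symbol.

We say that an insertion *restores* a deletion if it gives the same block as undoing that deletion.

**Lemma 10.** *If $P\ne Q$ and all runs of $P$ have length at most $T$, then at most $18T$ positions $i$ satisfy $c(P\setminus i,Q)\le1$.*

*Proof.* Only three lengths of $Q$ are possible. If $|Q|=|P|-1$, then $P\setminus i=Q$, and all such $i$ lie in one run.

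If $|Q|=|P|$, then $P\setminus i=Q\setminus i'$ for some $i'$. If $i\le i'$, then $P_{l+1}=Q_l$ for $i\le l<i'$, so $i$ lies in the run of $P$ containing the first disagreement of $P$ and $Q$. If $i\ge i'$, it lies in the run containing the last disagreement. This is Levenshtein's observation [13], and it gives at most $2T$ positions.

Finally, let $|Q|=|P|-2$. Let $\alpha$ be the least $l$ with $Q_l\ne P_l$, or $|Q|+1$ if there is none. Let $\beta$ be the largest $l$ with $Q_l\ne P_{l+2}$, or $0$ if there is none. Suppose that deleting positions $i_1<i_2$ from $P$ gives $Q$, where $i\in\{i_1,i_2\}$. Then $i_1\le\alpha$, $i_2\ge\beta+2$, and $Q_l=P_{l+1}$ for $i_1\le l\le i_2-2$. Hence $P$ is constant on each of the intervals
$$[\,i_1,\min(\alpha,i_2-1)\,],\qquad[\,\max(\beta+2,i_1+1),i_2\,].\tag{2}$$

Assume that $i$ is more than $4T$ away from both $\alpha$ and $\beta$. The interval in (2) that contains $i$ has at most $T$ elements, so $i_2-i_1\le T$. It follows that $\beta<i-4T$ and $\alpha>i+4T$. Thus $P_l=Q_l=P_{l+2}$ for $|l-i|\le4T$, and $P$ alternates between two distinct symbols in this range.

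Now (2) forces $i_2=i_1+1$. The second deleted symbol is therefore a neighbor of position $i$, and the two neighbors form a lone double in $P\setminus i$. So the cost is $3$. This leaves at most $2(8T+1)\le18T$ positions. ∎

Consider two intervals $U,V\subseteq[n]$. Let $A$ be the survivors of channel 1 in $U$, and $B$ the survivors of channel 2 in $V$. Let $\sigma_1,\sigma_2$ be the respective numbers of short deletions. Put $P=\mathsf S(x_U)$, $Q=\mathsf S(x_V)$, and $c=c(\mathsf S(A),\mathsf S(B))$.

Call $(U,V)$ *regular* if either $\max(\sigma_1,\sigma_2)\ge2$ or both of the following hold.

- If $P=Q$ and $\sigma_1+\sigma_2\le1$, then $c=\sigma_1+\sigma_2$. If also $\sigma_1=1$, the insertion of Step 1 restores that deletion.
- In all other cases, $c>\sigma_1+\sigma_2$.

**Lemma 11.** *For sufficiently small $p$, a fixed pair of intervals of length at most $2b$ is irregular with probability $O(\eta)$.*

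*Proof.* Exclude the following events for $U$ and channel 1, and likewise for $V$ and channel 2.

1. One of the first or last $T$ positions is deleted. The probability is at most $2Tp$.
2. A run of $x_U$ longer than $T$ loses two of its first $T+1$ symbols. The probability is at most $(2b/T)\binom{T+1}2p^2$.
3. A position next to a run of $x_U$ longer than $T/2$ is deleted. The probability is at most $8bp/T$.

By the first exclusion, a deletion is short exactly when its run in $x_U$ has length at most $T$. By the second, longer runs keep at least $T$ symbols. By the third, a single short deletion cannot merge two runs into one longer than $T$. Therefore $\mathsf S(A)=P$ if $\sigma_1=0$. If $\sigma_1=1$, then $\mathsf S(A)=P\setminus i$, where $i$ is the position of the short deletion in $P$.

Exclude three more events, the first two also with the channels exchanged.

4. A short deletion hits a lone double of $P$. The probability is at most $2(2b/T+1)p$.
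5. $P\ne Q$, and a short deletion hits a position $i$ with $c(P\setminus i,Q)\le1$. By Lemma 10, the probability is at most $18Tp$.
6. Channel 2 has exactly one short deletion, at a position $i'$ of $Q$ with $Q\setminus i'\ne P$, and channel 1 has one at a position $i$ with $c(P\setminus i,Q\setminus i')\le1$. Conditioning on channel 2, the probability is at most $18Tp$.

All the exclusions together have probability $O(\eta)$. Outside them, the case $\sigma_1=\sigma_2=0$ is immediate. If $\sigma_1+\sigma_2=1$, then $c=1$ when $P=Q$ by item 4, and $c=3$ otherwise by item 5. If $\sigma_1=\sigma_2=1$, item 5 rules out $Q\setminus i'=P$, and item 6 gives $c=3$.

It remains to check the insertion when $P=Q$ and $(\sigma_1,\sigma_2)=(1,0)$. It is placed before the first survivor of the damaged run, or of the next run if the damaged run had length one. In both cases it restores the deletion. ∎

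**Lemma 12.** *If $\eta$ is small enough in terms of $\delta$, then whp Step 1 restores all but $O(\delta N)$ short deletions of channel 1, and makes $O(\delta N)$ other insertions.*

*Proof.* Call a partition of $[n]$ into possibly empty intervals $U_1,\dots,U_m$ *admissible* if
$$m\le2N/\delta,\qquad\sum_{j<m}\big||U_j|-b\big|\le5N,\qquad|U_m|\le b+5N.$$
Whp $d_1+d_2\le3N$ and $d_1,d_2\le2N$. In that case the blocks of every splitting considered in Step 1 are the survivors in the intervals of an admissible partition. For each $m$ there are at most $2^{2m+5N}$ admissible partitions, so there are $\exp(O(N/\delta))$ pairs $(U_j),(V_j)$ with equally many intervals.

In such a pair, call $j$ *oversized* if $U_j$ or $V_j$ is longer than $2b$. There are at most $10N/b+1=o(N)$ oversized indices, and their intervals have total length $o(bN)$.

For a fixed pair of partitions, the regularity events of different indices are independent. By Lemma 11, the probability that at least $\delta N$ indices are irregular and not oversized is at most $2^m(O(\eta))^{\delta N}$. For small $\eta$, a union bound shows that whp this happens for no pair.

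Call a deletion of channel 1 or 2 *clustered* if another deletion of either channel lies within distance $2b$. The expected number of clustered deletions is $O(\delta N)$. Adding a deletion changes this number by at most three, so its variance is $O(N)$. Whp it is $O(\delta N)$.

Call $j$ *good* if it is regular, it is not oversized, and neither $U_j$ nor $V_j$ contains a clustered deletion. An interval of length $\ell$ contains at most $\ell/(2b)+1$ unclustered deletions. Hence, for all admissible pairs simultaneously, $O(\delta N)$ indices are not good, and their intervals contain $O(\delta N)$ deletions. At a good index, $\sigma_1,\sigma_2\le1$.

Let $\sigma$ be the total number of short deletions in the two channels. The true splitting of $y_2$, given by $V_j=U_j$, is allowed in Step 1. Its good indices have $P=Q$ and $\sigma_1+\sigma_2\le1$, so its cost is at most $\sigma+O(\delta N)$. The chosen splitting costs no more, and therefore satisfies
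$$\sum_{j\text{ good}}(c_j-\sigma_{1j}-\sigma_{2j})\le O(\delta N).$$
By regularity, every summand is a nonnegative integer, so all but $O(\delta N)$ of them vanish. At an index with a vanishing summand, Step 1 restores the short deletion if $\sigma_{1j}=1$, and inserts nothing if $\sigma_{1j}=0$. ∎

### B. Long runs

Here the constants in $O(\cdot)$ may depend on $t,M,\eta$. Define the grid points $\gamma_l=T+lT_0$ for $0\le l\le\lceil M/\eta\rceil$. For small $p$, the largest lies between $M/p$ and $2M/p$.

A run longer than the largest grid point is *huge*, and the other long runs are *medium*. For $\gamma_l<r\le\gamma_{l+1}$, put $\mu(r)=(l+1)\eta$. Then $0\le pr-\mu(r)\le3\eta$ for small $p$.

**Step 2.** Lengthen each huge run of $y_1$, of length $\ell$, by $\lfloor p\ell\rfloor$ symbols, as in the rescaling used in [5]. For each $i\ge2$, consider the matchings between the lists of medium runs of $y_1$ and $y_i$ that leave at most $N\sqrt p$ entries of each list unmatched. Choose one, if any exists, with the most pairs of equal length. If a medium run of $y_1$ of length $\ell_1$ is matched in all lists, to runs of lengths $\ell_2,\dots,\ell_t$, lengthen it by
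$$\min\big\{K,\ g_{\mu(\ell_1)}(\ell_1-\ell_2,\dots,\ell_1-\ell_t)\big\}.$$
New symbols are placed after the first symbol of their run.

Call a run of $x$, of length $r$, *broken* if some channel deletes a symbol next to it, or leaves $\ell$ of its symbols with $\ell\le\gamma_l<r$ for some $l$. An unbroken long run appears in every output as a run of the same class, and with the same value of $\mu(\cdot)$ if it is medium. All other long runs of the outputs are called *spurious*. They consist only of symbols of broken runs.

The *loss* of Step 2 is the sum of three quantities:

- the number of deletions of channel 1 in broken long runs;
- the number of symbols added to spurious runs;
- the sum, over unbroken long runs, of the absolute difference between the number of deletions in channel 1 and the number of symbols added.

**Lemma 13.** *If $n'$ symbols of $x$ lie in runs longer than $T_0$, the expected loss of Step 2 is at most*
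$$\big(\kappa_t+6Kt\eta+3/\sqrt M\big)\,pn'+o(N).$$

*Proof.* The loss is always at most $d_1+O(N)$, so events of probability $o(1)$ may be ignored.

*Broken runs.* Each integer is a grid point with probability at most $1/T_0$. A run of length $r\le4M/p$ therefore crosses a grid point with probability at most $trp/T_0=O(p)$. A longer run must lose half of its symbols to do so, which has probability at most $2tp$. Thus every run is broken with probability $O(p)$.

By Cauchy–Schwarz, a run with $r>T_0$ contributes $O(\sqrt p\cdot pr)$ to the mean of the first part of the loss. These contributions sum to $o(N)$.

The total length of the broken runs has mean $O(N)$, so whp it is at most $Np^{-1/4}$. In that case there are $O(Np^{3/4})$ broken long runs and spurious runs, and the second part of the loss is $o(N)$. Also, the *true* matching, which pairs the copies of each unbroken medium run, is allowed in Step 2.

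*Huge runs.* An unbroken huge run of length $r$ with $d$ deletions contributes at most $|d-pr|+pd+1$. Since $pr\ge M$, the mean of this bound is at most $(2/\sqrt M+p)\,pr$.

*The chosen matchings.* Condition on $T$. Let $r_1,\dots,r_J$ be the lengths of the medium runs of $x$, so that $J\le N/\eta$. Let $d_{ij}$ count the deletions of channel $i$ in run $j$. After dropping pairs with a spurious run, each allowed matching becomes a matching of $[J]$ with itself that misses at most $2N\sqrt p$ indices on each side. There are $e^{o(N)}$ such matchings.

Let $f_r$ be the probability mass function of $\mathrm{Bin}(r,1-p)$. For a fixed matching between channels $1$ and $i$, the events $r_j-d_{1j}=r_{j'}-d_{ij'}$ are independent, with probabilities
$$\langle f_{r_j},f_{r_{j'}}\rangle=\tfrac12\big(\|f_{r_j}\|_2^2+\|f_{r_{j'}}\|_2^2-\|f_{r_j}-f_{r_{j'}}\|_2^2\big).$$
If $r>r'$ are medium lengths, then $f_r(r)\ge e^{-3M}$ and $f_{r'}(r)=0$. The expected number of equal pairs is thus at most
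$$\sum_{j=1}^J\|f_{r_j}\|_2^2-\tfrac12e^{-6M}\cdot\#\{\text{pairs with }r_j\ne r_{j'}\}.$$
For a matching in our family that is contained in the identity, it is $\sum_j\|f_{r_j}\|_2^2-o(N)$.

By McDiarmid's inequality and a union bound, whp all $e^{o(N)}$ counts are within $o(N)$ of their means. Each chosen matching scores at least as well as the true one. Hence it has only $o(N)$ pairs with $r_j\ne r_{j'}$.

*Medium runs.* If $g\in[0,K]$ symbols are added to run $j$, then
$$|d_{1j}-g|=(d_{1j}-K)_++|\min(d_{1j},K)-g|.$$
The first term does not depend on the matchings. Its mean is at most $\mathbb Ed_{1j}^2/K\le pr_j/M$. The second term is at most $K$, so the $o(N)$ runs that lack a partner of the same original length in some list contribute $o(N)$ to it.

Now fix one of the $e^{o(N)}$ tuples of $t-1$ matchings of $[J]$. For each $j$ whose partners $j_2,\dots,j_t$ all have length $r_j$, set
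$$X_j=\Big|\min(d_{1j},K)-\min\big\{K,\,g_{\mu(r_j)}(d_{2j_2}-d_{1j},\dots,d_{tj_t}-d_{1j})\big\}\Big|.$$
For the tuple chosen by the decoder, this is the second term above. For a fixed tuple, the $X_j$ are independent and lie in $[0,K]$.

If $pr_j\le1/2$, Claim 2 and Poisson approximation give $\mathbb EX_j\le R_t(pr_j)+o(1)$. If $pr_j>1/2$, approximation by $\mathrm{Poisson}(\mu(r_j))$ gives $\mathbb EX_j\le R_t(\mu(r_j))+3Kt\eta+o(1)$. In both cases,
$$\mathbb EX_j\le(\kappa_t+6Kt\eta)\,pr_j+o(1).$$
By another union bound, whp $\sum_jX_j$ is within $o(N)$ of its mean for every tuple, including the chosen one. Adding the contributions proves the lemma. ∎

### C. The combined decoder

**Theorem 14.** *For fixed $q,t\ge2$, as $p\to0$ and $np\to\infty$,*
$$\inf_{\mathcal D}\mathsf{P_{max}}(\mathcal D)=(\kappa_t+o(1))p,$$
*where the infimum is over randomized decoders. For each fixed $\varepsilon>0$, a randomized polynomial-time decoder has worst-case error at most $(\kappa_t+\varepsilon+o(1))p$, and error at most $(\varepsilon+o(1))p$ on the word $0101\cdots$.*

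*Proof.* The lower bound is Theorem 9. For the upper bound, compute both steps from the original outputs and apply all their insertions to $y_1$.

Remove from the result the non-restoring insertions of Step 1 and the insertions into spurious runs. What remains is $x$ with the lengths of some runs changed, possibly to zero. Thus the distance from the decoder's output to $x$ is at most the loss of Step 2 plus the two quantities bounded in Lemma 12. The latter always total at most $d_1+2N/\delta$, so their mean is $O(\delta N)+o(N)$, with an absolute constant. By Lemma 13,
$$n\,\mathsf{P_{err}}(x,\mathcal D)\le\big(\kappa_t+6Kt\eta+3/\sqrt M\big)\,pn'+O(\delta N)+o(N).$$
Choose $M$ large, then $\delta$ small, and then $\eta$ small. Both error bounds follow, since $n'\le n$ always and $n'=0$ for the alternating word.

The optimization in Step 1 is a dynamic program over the block index, the position in $y_2$, and the length deviation used so far. The one in Step 2 is a dynamic program over two list positions and the number of pairs. Finally, $\mu(\cdot)$ takes finitely many values that do not depend on $n$ or $p$, so by Claim 2 the required medians are given by a formula and a finite table. ∎

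## VI. The Constant for Two Deletion Channels

We now evaluate $\kappa_2$. Let
$$I_l(z)=\sum_{j\ge0}\frac{(z/2)^{2j+l}}{j!\,(j+l)!}$$
be the modified Bessel function, and let $z_*=1.80789\ldots$ be the positive solution of $I_0(z)=2$.

**Theorem 15.** *We have*
$$\kappa_2=1-e^{-z_*}\big(2+I_1(z_*)\big)=0.45435\ldots,$$
*and the supremum defining $\kappa_2$ is attained at $\mu=z_*/2$.*

*Proof.* Put $z=2\mu$ and $\rho(z)=R_2(\mu)/\mu$. Given $\Delta=\xi_2-\xi_1$, estimating $\xi_1$ is equivalent to estimating $\xi_{\min}=\min(\xi_1,\xi_2)$. We have $\Pr\{\Delta=\pm l\}=e^{-z}I_l(z)$ for each sign. The identity $2lI_l=z(I_{l-1}-I_{l+1})$ then gives
$$\frac{\mathbb E\xi_{\min}}\mu=1-\frac{\mathbb E|\Delta|}{z}=f(z),\qquad f(z)=1-e^{-z}\big(I_0(z)+I_1(z)\big).$$

*The range $z\le z_*$.* Termwise comparison shows that $I_l(z)\le\mu^lI_0(z)/l!$. Hence $\Pr\{\xi_{\min}=0\mid\Delta\}\ge1/I_0(z)\ge1/2$. So zero is a conditional median, and $\rho=f$. Since $f'(z)=e^{-z}I_1(z)/z>0$, the maximum in this range is $f(z_*)$, which is the stated value.

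*The range $z_*\le z\le2.8$.* Estimate $\xi_{\min}$ by $1$ if $\Delta=0$, and by $0$ otherwise. This gives
$$\rho(z)\le f_1(z)=f(z)-\frac{2e^{-z}(I_0(z)-2)}z.$$
We have $f_1'=e^{-z}z^{-2}\psi$, where $\psi=2(z+1)(I_0-2)-zI_1$. In this range $I_0\le4.158$ and $I_1\ge1.327$, so
$$\psi'=(2-z)I_0-4+2(z+1)I_1\ge-0.8\cdot4.158-4+5.6\cdot1.327>0.$$
Thus $f_1$ attains its maximum at an endpoint. Its endpoint values are $f(z_*)$ and $f_1(2.8)<0.453$.

*The range $z\ge2.8$.* The sum $\zeta=\xi_1+\xi_2$ is Poisson with mean $z$, and $\xi_1=\lfloor\zeta/2\rfloor-\lfloor\Delta/2\rfloor$. For an integer $c\ge1$, the estimator $c-\lfloor\Delta/2\rfloor$ has risk
$$F_c(z)=\mathbb E\big|\lfloor\zeta/2\rfloor-c\big|=\frac z2-\frac{1-e^{-2z}}4-c+2\sum_{l=1}^c\Pr\{\zeta\le2l-1\}.$$
The function $z\mapsto\Pr\{\zeta\le j\}$ is convex for $z\ge j$, so $F_c$ is convex for $z\ge2c-1$. Direct evaluation gives the following bounds.

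| $(c,z)$ | $(1,\,2.8)$ | $(1,\,3.7)$ | $(2,\,3.7)$ | $(2,\,7.7)$ |
|---|---|---|---|---|
| Upper bound on $2F_c(z)/z$ | $0.439$ | $0.451$ | $0.444$ | $0.445$ |

By convexity, $\rho\le0.451$ on $[2.8,7.7]$.

For $z\ge7.7$, choose $c$ with $|z-2c-\frac12|\le1$. Since $|\lfloor\zeta/2\rfloor-c|\le\frac12|\zeta-2c-\frac12|+\frac14$, Cauchy–Schwarz gives
$$\rho(z)\le\frac{\sqrt{z+1}+1/2}{z}<0.449.$$
This completes the proof. ∎

## VII. Conclusion

For two deletion channels with $p\to0$ and $np\to\infty$, the best error that can be guaranteed for every word is $(0.45435\ldots+o(1))p$. The ML decoder misses this value by a factor of at least $4.4$, and on the alternating word it does worse than a decoder that ignores one channel. Several questions remain open.

1. Is the lower bound of Theorem 6 also the exact worst-case error of $\mathcal D_{\mathsf{ML}}^{\rm all}$?
2. What is the worst-case error of ML decoding for three or more channels? The construction in Lemma 3 is specific to two.
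3. Is there a closed form for $\kappa_t$ when $t\ge3$?
4. What are the corresponding constants for the insertion channels of [1]?
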